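# ASYMPTOTIC NORMALITY OF DENSITY ESTIMATES FOR LINEAR PROCESSES: AN EXACT CRITERION WITHOUT MOMENT ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Consider an almost surely convergent linear process $X_t=\sum_{k\ge0}g_kZ_{t-k}$ with independent and identically distributed innovations. We impose one smoothness condition, which holds if infinitely many $g_k$ are nonzero and the characteristic function of $Z_1$ decays like some power. No moment, tail or summability condition is assumed. For any bandwidths with $r_n\to0$ and $nr_n\to\infty$, we give three explicit conditions which together are necessary and sufficient for the kernel density estimator, centred at its mean, to have at all points the same normal limit as for independent data. Under the smoothness condition, a causal ARMA process which is not a finite moving average has this property for all such bandwidths exactly when $\mathrm E\log_+^2|Z_1|<\infty$. If $|g_k|\asymp k^{-a}$ with $a>1$, the exact condition is $\mathrm E|Z_1|^{2/a}<\infty$.

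## 1. Introduction

Suppose that we observe $X_1,\dots,X_n$ from the process

$$X_t=\sum_{k=0}^\infty g_kZ_{t-k},\tag{1.1}$$

where the $Z_t$ are independent and identically distributed (i.i.d.) and the series converges almost surely. The density $f$ of $X_1$ is estimated by a kernel estimator with bandwidth $r_n>0$. We call $\{r_n\}$ *admissible* if $r_n\to0$ and $nr_n\to\infty$. The question is when the estimator obeys the same central limit theorem as for independent observations.

Chanda [1] proved that it does for all admissible bandwidths if $Z_1$ has a sufficiently smooth density, $\mathrm E|Z_1|^\varepsilon<\infty$, and $\sum_{k\ge j}k|g_k|^{\min(\varepsilon,1)/2}$ decreases like a power of $j$. Further sufficient conditions are due to Hallin and Tran [3]. For finite variance and a Lipschitz innovation density, Wu and Mielniczuk [15] showed that $\sum|g_k|<\infty$ is enough. They also described how the limit changes with the bandwidth under regularly varying long memory. Schick and Wefelmeyer [11] relaxed the Lipschitz condition. For infinite variance, Honda [5] obtained both normal and stable limits, with power tails, power coefficients and bandwidths of order $n^{-1/5}$. Related results for a fixed function of $X_t$ appear in [6], [8], [10], [12] and [16]. These works give sufficient conditions, or treat special families of tails and coefficients.

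This paper gives a necessary and sufficient condition, Theorem 2.1, for arbitrary tails and arbitrary coefficients. It concerns normality at all points, or equivalently on a dense set of points. Its only restriction on the process is the smoothness condition B below, which excludes discrete innovations. Tails cannot be left out of such a criterion even when the variance is finite. We exhibit two processes with the same coefficients and autocovariances such that, for $r_n=n^{-1/5}$, the central limit theorem holds for one and fails for the other.

Sufficiency is proved in Section 2 and necessity in Section 3. Section 4 identifies the processes for which every admissible bandwidth works, recovers the central limit theorem of [1] and the short memory one of [15], and treats ARMA and power coefficients.

Several tools are borrowed. The splitting of the estimator into a martingale part and a smooth part is from [15]. Expansions into linear and quadratic terms go back to Ho and Hsing [4], and approximation by independent functions of single innovations is used in [5] and [12]. Fourier methods for such expansions appear in [8] and [16].

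## 2. The density estimate and its limiting distribution

Shifting time if necessary, we take $g_0\ne0$, and we put $g_k=0$ for $k<0$. Let $\varphi_0$ and $\varphi$ be the characteristic functions of $Z_1$ and $X_1$. Write $K_n(y)=r_n^{-1}K(y/r_n)$ and

$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_n(x-X_t),\qquad f_n=\mathrm E\hat f_n,\qquad T_n(x)=(nr_n)^{1/2}\{\hat f_n(x)-f_n(x)\}.$$

The standing conditions are the following.

**A.** $K$ is a bounded integrable Borel function with $\int K=1$. If $Z_1$ has no density, then also $K(y)\to0$ as $|y|\to\infty$.

**B.** For some $m\ge1$, the function $\chi(u)=\prod_{k<m}\varphi_0(g_ku)$ satisfies $\int(1+|u|)^5|\chi(u)|\,du<\infty$.

Condition B holds if infinitely many $g_k$ are nonzero and $|\varphi_0(u)|=O(|u|^{-\delta})$ for some $\delta>0$. It implies that $X_1$ has a density $f$ with $f,f',f''$ bounded and continuous. The property under study is

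$$\mathcal L(T_n(x))\to\mathcal N(0,\sigma^2(x)),\qquad \sigma^2(x)=f(x)\int K^2,\tag{2.1}$$

where $\mathcal N(0,0)$ is the unit mass at zero.

Put

$$\tau(y)=\max(-1,\min(y,1)),\qquad \Psi(y)=\min(y,y^2),\qquad b_n=(n/r_n)^{1/2}.$$

Admissibility means that $b_n/\sqrt n\to\infty$ and $b_n/n\to0$. Throughout, $t$ and $t'$ run over $1,\dots,n$, and $s$ and $s'$ over the integers not exceeding $n$. Define

$$\xi_{ts}=\tau(g_{t-s}Z_s),\qquad L_s=\sum_t(\xi_{ts}-\mathrm E\xi_{ts}),\qquad V_s=\sum_t\xi_{ts}^2,$$

$$\gamma(k)=\sum_j\operatorname{Cov}\{\tau(g_jZ_1),\tau(g_{j+k}Z_1)\}.$$

Both $L_s$ and $V_s$ depend on $n$, and each is a function of the single innovation $Z_s$.

The three series theorem gives $\sum_k\operatorname{Var}\tau(g_kZ_1)<\infty$. Since $Z_1$ is nondegenerate, $g_k\to0$ and these variances are at least a constant times $g_k^2$. The mean of $\tau(g_kZ_1)$ is within one standard deviation of a median, which is $O(|g_k|)$. Hence the numbers $v_k=\mathrm E\tau(g_kZ_1)^2$ have a finite sum $v$. In particular $\gamma(k)$ is well defined, and

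$$\mathrm EV_s\le v,\qquad \sum_s\mathrm EV_s=nv,\qquad \mathrm EL_s^2\le n\,\mathrm EV_s.\tag{2.2}$$

The criterion consists of three conditions, as $n\to\infty$.

**C.** $\sum_s\mathrm E\,\tau(L_s/b_n)\to0$ and $\sum_s\mathrm E\,\tau(L_s/b_n)^2\to0$.

**D.** $\sum_s\mathrm E\,\Psi(V_s/b_n)\to0$.

**E.** $r_n\sum_{|k|<n}(1-|k|/n)\gamma(k)^2\to0$.

**THEOREM 2.1.** *Assume A and B, and let $\{r_n\}$ be admissible. The following statements are equivalent.*

(a) *Conditions C, D and E hold.*

(b) *For any distinct $x_1,\dots,x_J$, the variables $T_n(x_j)$ converge jointly in law to independent $\mathcal N(0,\sigma^2(x_j))$ variables.*

(c) *Relation (2.1) holds for all $x$ in some dense subset of the line.*

The proof rests on several lemmas. The letter $M$ denotes finite constants which do not depend on $n$ or on the Fourier variable $u$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. We write $Y^\circ=Y-\mathrm EY$. For independent $Y_s$ we use the Marcinkiewicz–Zygmund and symmetrization inequalities

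$$M^{-1}\mathrm E\Big(\sum|Y_s^\circ|^2\Big)^{1/2}\le\mathrm E\Big|\sum Y_s^\circ\Big|\le2\,\mathrm E\Big(\sum|Y_s|^2\Big)^{1/2}.\tag{2.3}$$

**LEMMA 2.2.** *Let $Y_s\ge0$ be independent, with $\beta=\mathrm E(\sum Y_s^2)^{1/2}<\infty$. For $b>0$ put $\Sigma=\sum\mathrm E\Psi(Y_s/b)$. Then $\beta/b\le\Sigma^{1/2}+\Sigma$. If $b\ge\beta$, then also $\Sigma\le2\beta/b$.*

PROOF. The first claim follows from
$$\beta\le\Big\{\sum\mathrm E(Y_s^2;Y_s\le b)\Big\}^{1/2}+\sum\mathrm E(Y_s;Y_s>b).$$
For the second, let $A_s=(\sum_{s'\ne s}Y_{s'}^2)^{1/2}$. Then $(\sum Y_s^2)^{1/2}\ge\sum Y_s^2/(Y_s+A_s)$, with $0/0=0$. The variable $A_s$ is independent of $Y_s$ and has mean at most $b$. Jensen's inequality therefore gives
$$\beta\ge\sum\mathrm E\frac{Y_s^2}{Y_s+b}\ge\frac b2\,\Sigma.\qquad\square$$

By an *array* we mean a family $\eta=(\eta_{ts})$ of complex variables such that $\eta_{ts}$ is a function of $Z_s$ and $\sum_{t,s}\mathrm E|\eta_{ts}|^2<\infty$. Its columns $\eta_s$ are independent random vectors in $\mathbb C^n$. Let $\Gamma(\eta)$ be the sum of their covariance matrices, and let $N(\eta)$ be the Hilbert–Schmidt norm of $\Gamma(\eta)$. On nonnegative definite matrices this norm is monotone and is bounded by the trace. In particular,

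$$N(\eta+\eta')\le2N(\eta)+2N(\eta').\tag{2.4}$$

Set

$$U_n=\sum_sL_s,\qquad \beta_n=\mathrm E\Big(\sum_sV_s^2\Big)^{1/2},\qquad \rho_n=N(\xi)+\beta_n+\sqrt n.$$

These are finite by (2.2) and the bound $V_s\le n$.

**LEMMA 2.3.** (i) *If $|\eta_{ts}|\le|\xi_{ts}|$ and $Y_s=\sum_t|\eta_{ts}|$, then $N(\eta)\le M\,\mathrm E(\sum Y_s^2)^{1/2}$.*

(ii) *Conditions C, D and E are equivalent, respectively, to $U_n=o_P(b_n)$, $\beta_n=o(b_n)$ and $N(\xi)=o(b_n)$.*

(iii) *None of C, D and E is affected if $g_0,\dots,g_{m-1}$ are replaced by zero.*

PROOF. (i) Let $\beta=\mathrm E(\sum Y_s^2)^{1/2}$, which we may assume positive. The matrix $\Gamma(\eta)$ is dominated by

$$\sum_s\mathrm E(\eta_s\eta_s^*;Y_s\le\beta)+\sum_s\mathrm E(\eta_s\eta_s^*;Y_s>\beta).$$

The entries of the first matrix have moduli at most $v$. By Lemma 2.2 these moduli add up to at most $\sum\mathrm E(Y_s^2;Y_s\le\beta)\le2\beta^2$. Its norm is thus at most $(2v)^{1/2}\beta$. The second matrix has trace at most $\sum\mathrm E(Y_s;Y_s>\beta)\le2\beta$.

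(ii) The claim about D follows from Lemma 2.2. The claim about E follows from $\Gamma(\xi)_{tt'}=\gamma(t-t')$.

Let $y_s=L_s/b_n$. Under C, the sum $\sum\tau(y_s)$ tends to zero in $L^2$, and it equals $\sum y_s$ with probability tending to one.

Conversely, suppose that $\sum y_s\to0$ in probability. By (2.2), $\mathrm Ey_s^2\le vr_n$, so the summands are uniformly negligible. The classical degenerate convergence criterion ([7], Chapter 5) gives

$$\sum P(|y_s|>1)\to0,\qquad\sum\mathrm E(y_s;|y_s|\le1)\to0,\qquad\sum\operatorname{Var}(y_s1_{\{|y_s|\le1\}})\to0.$$

Infinite rows cause no difficulty, since a tail of total variance at most $1/n$ may be discarded. Because $\mathrm Ey_s=0$, we also have $\{\mathrm E(y_s;|y_s|\le1)\}^2\le vr_nP(|y_s|>1)$. Condition C follows.

(iii) Let $\xi'$ be the part of $\xi$ which is removed. The matrix $\Gamma(\xi')$ has bounded entries, which vanish for $|t-t'|\ge m$. So $N(\xi')\le M\sqrt n$, and $U_n$ changes by at most $M\sqrt n$ in $L^2$. At most $n+m$ of the $V_s$ change, each by at most $m$, so $\beta_n$ changes by at most $M\sqrt n$. Now apply (ii) and (2.4). $\square$

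Let $\mathcal F_t=\sigma(Z_s:s\le t)$ and $X_t^*=\sum_{k\ge m}g_kZ_{t-k}$. We decompose

$$T_n(x)=G_n(x)+R_n(x)/b_n,\qquad R_n(x)=\sum_t\big[\mathrm E\{K_n(x-X_t)\mid\mathcal F_{t-m}\}-f_n(x)\big].\tag{2.5}$$

**LEMMA 2.4.** *Assume A, and suppose that $X_1-X_1^*$ has a bounded, uniformly continuous density $q$, as it does under B. Then statement* (b) *holds with $G_n$ in place of $T_n$, for every admissible $\{r_n\}$.*

PROOF. Fix real $\lambda_j$ and put $H_t=\sum_j\lambda_jK_n(x_j-X_t)$, so that
$$\sum_j\lambda_jG_n(x_j)=b_n^{-1}\sum_t\{H_t-\mathrm E(H_t|\mathcal F_{t-m})\}.$$
Since $f$ is bounded, $\mathrm E|H_t|\le M$ and $\mathrm EH_t^4\le Mr_n^{-3}$.

The law of $Z_1$ has no atoms, because $q$ exists. For $\delta>0$ the set $\{|K|>\delta\}$ has finite measure, and it is bounded if $Z_1$ has no density. In either case it follows that $\sup_y\mathrm E|K((y-g_0Z_1)/r_n)|\to0$. Thus $\mathrm E(H_t|\mathcal F_{t-1})=o(r_n^{-1})$ uniformly, and

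$$r_n\,\mathrm E\{\mathrm E(H_t|\mathcal F_{t-1})^2\}\to0.\tag{2.6}$$

A stationary adapted sequence with $\mathrm E(Y_t|\mathcal F_{t-m})=0$ is uncorrelated at lags $m$ and beyond, so that

$$\mathrm E\Big(\sum_tY_t\Big)^2\le2mn\,\mathrm EY_1^2.\tag{2.7}$$

By (2.6) and (2.7), $\sum\lambda_jG_n(x_j)=\sum_td_t+o_P(1)$, where $d_t=\{H_t-\mathrm E(H_t|\mathcal F_{t-1})\}/b_n$. These martingale differences are bounded by $M(nr_n)^{-1/2}$.

Use (2.6) again, and apply (2.7) to $\mathrm E(H_t^2|\mathcal F_{t-1})-\mathrm E(H_t^2|\mathcal F_{t-m})$. Since $r_n^2\mathrm EH_1^4/n\to0$, we get

$$\sum_t\mathrm E(d_t^2|\mathcal F_{t-1})=\frac{r_n}n\sum_t\mathrm E(H_t^2|\mathcal F_{t-m})+o_P(1).$$

Moreover,

$$r_n\mathrm E(H_t^2|\mathcal F_{t-m})=\sum_{j,l}\lambda_j\lambda_l\int K(y)K\Big(y+\frac{x_l-x_j}{r_n}\Big)q(x_j-r_ny-X_t^*)\,dy.$$

The integrals with $j\ne l$ tend to zero uniformly, because $K\in L^2$. Those with $j=l$ equal $q(x_j-X_t^*)\int K^2+o(1)$ uniformly. As $\mathrm Eq(x-X_1^*)=f(x)$, the ergodic theorem shows that the sum of the conditional variances tends in probability to $\sum\lambda_j^2\sigma^2(x_j)$. The martingale central limit theorem ([2], Corollary 3.1) and the Cramér–Wold device complete the proof. $\square$

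*Convention.* From here to the end of Section 3, the coefficients $g_k$ and the quantities $\xi,v_k,v,L_s,V_s,U_n,\beta_n,\rho_n$ refer to the process $X^*$, whose first $m$ coefficients are zero. By Lemma 2.3(iii) this does not alter C, D or E. The symbols $f,f_n,\varphi,\chi,T_n,G_n,R_n$ keep their meaning.

Let $\psi$ be the characteristic function of $X_1^*$, so that $\varphi=\chi\psi$. Put $\hat K(u)=\int e^{iuy}K(y)\,dy$. Fourier inversion gives

$$R_n(x)=\frac1{2\pi}\int e^{-iux}\hat K(r_nu)\chi(u)S_n(u)\,du,\qquad S_n(u)=\sum_t\{e^{iuX_t^*}-\psi(u)\}.\tag{2.8}$$

Every square integrable function $F$ of the innovations has an orthogonal Hoeffding decomposition $F=\sum_{d\ge0}F^{(d)}$; see [9], Chapter 8. Here $F^{(d)}$ is a sum of functions of $d$ innovations, each centred in every argument. Write $F^{(\ge2)}=\sum_{d\ge2}F^{(d)}$.

For two arrays define the symmetric bilinear form

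$$Q(\eta,\eta')=\sum_{s\ne s'}\sum_t\eta_{ts}^\circ\,(\eta'_{ts'})^\circ.$$

Terms belonging to different unordered pairs $\{s,s'\}$ are orthogonal. Hence

$$\|Q(\eta,\eta')\|_2^2\le2\sum_{t,t'}\Gamma(\eta)_{tt'}\Gamma(\eta')_{tt'}\le2N(\eta)N(\eta').\tag{2.9}$$

**LEMMA 2.5.** *Let $\kappa=2+|u|$ and $\zeta_{ts}=\exp(iug_{t-s}Z_s)-1$. For all $n$ and $u$,*

$$\Big\|S_n^{(1)}(u)-\psi(u)\sum_{t,s}\zeta_{ts}^\circ\Big\|_2\le M\kappa^2\sqrt n,\tag{2.10}$$

$$\|S_n^{(\ge2)}(u)\|_2\le M\kappa^4\rho_n,\tag{2.11}$$

$$\|S_n^{(2)}(u)+\tfrac12u^2\psi(u)Q(\xi,\xi)\|_2\le M\kappa^4\{\rho_n(\beta_n+\sqrt n)\}^{1/2},\tag{2.12}$$

$$\mathrm E|S_n(u)-iu\psi(u)U_n|\le M\kappa^4\rho_n.\tag{2.13}$$

PROOF. We have $|\zeta_{ts}|\le\kappa|\xi_{ts}|$, and $\zeta=iu\xi+\eta$ with $|\eta_{ts}|\le\kappa^2\xi_{ts}^2$. By Lemma 2.3(i) and (2.4),

$$N(\eta)\le M\kappa^4\beta_n,\qquad N(\zeta)\le M\kappa^4\rho_n.\tag{2.14}$$

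Put $p_k=\varphi_0(g_ku)$ and $a_k=v_k^{1/2}$. Then $|1-p_k|\le\kappa a_k$ and $\|\zeta^\circ_{t,t-k}\|_2\le\kappa a_k$. The Hoeffding term of $e^{iuX_t^*}$ belonging to a finite set $I$ is
$$\prod_{s\in I}\zeta_{ts}^\circ\prod_{s\notin I}p_{t-s}.$$
All infinite products below converge, being values of characteristic functions of convergent series.

For a product $\Pi=\prod w_j$, let $\Pi_j$ and $\Pi_{jl}$ denote the product with the indicated factors omitted, and let $\epsilon_j=1-w_j$. Then

$$\Pi_j=\Pi+\epsilon_j\Pi_j,\qquad\Pi_{jl}=\Pi+\epsilon_j\Pi_j+\epsilon_l\Pi_l+\epsilon_j\epsilon_l\Pi_{jl}\quad(j\ne l).\tag{2.15}$$

*Proof of (2.10).* Take $w_k=p_k$. The difference in (2.10) is $\sum_k\epsilon_k\Pi_k\sum_t\zeta_{t,t-k}^\circ$. Its norm is at most $\sum_k\kappa^2v_k\sqrt n$.

*Proof of (2.12).* With the same $w_k$, put $\zeta'_{ts}=\epsilon_{t-s}\Pi_{t-s}\zeta_{ts}$. By (2.15),

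$$S_n^{(2)}=\tfrac12\psi Q(\zeta,\zeta)+Q(\zeta',\zeta)+\tfrac12\sum_{k\ne l}\epsilon_k\epsilon_l\Pi_{kl}\sum_t\zeta_{t,t-k}^\circ\zeta_{t,t-l}^\circ.$$

For fixed $k\ne l$ the summands in $t$ are orthogonal, so the last term has norm at most $\kappa^4v^2\sqrt n$. Also $|\Gamma(\zeta')_{tt'}|\le\kappa^4\sum_sv_{t-s}v_{t'-s}$, whence $N(\zeta')\le\kappa^4v^2\sqrt n$. Finally,
$$Q(\zeta,\zeta)=-u^2Q(\xi,\xi)+2iuQ(\xi,\eta)+Q(\eta,\eta).$$
Now (2.12) follows from (2.9) and (2.14).

*Proof of (2.11).* Fix $t,t'$. Put

$$c_s=\mathrm E\,\zeta_{ts}^\circ\overline{\zeta_{t's}^\circ},\qquad w_s=p_{t-s}\overline{p_{t'-s}}+\theta c_s,\qquad \Pi(\theta)=\prod_sw_s.$$

Since $|c_s|\le\kappa^2a_{t-s}a_{t'-s}$ is summable, $\Pi$ is an entire function of $\theta$. Its $d$th Taylor coefficient is the inner product of the components of order $d$ of $e^{iuX_t^*}$ and $e^{iuX_{t'}^*}$. The inner product of their components of order at least two is therefore $\int_0^1(1-\theta)\Pi''(\theta)\,d\theta$.

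For $0\le\theta\le1$, the number $w_s$ is a convex combination of $p_{t-s}\overline{p_{t'-s}}$ and $\varphi_0((g_{t-s}-g_{t'-s})u)$. Hence $|w_s|\le1$ and $|1-w_s|\le\kappa(a_{t-s}+a_{t'-s})$. Insert (2.15) in $\Pi''=\sum_{s\ne s'}c_sc_{s'}\Pi_{ss'}$. This yields

$$|\Pi''(\theta)|\le\Big(\Big|\sum_sc_s\Big|+e_{tt'}\Big)^2+5\sum_s|c_s|^2,\qquad e_{tt'}=\kappa^3\sum_s(v_{t-s}a_{t'-s}+a_{t-s}v_{t'-s}).$$

We sum over $t,t'$. The squares of $|\sum_sc_s|$ add up to $N(\zeta)^2$. Young's convolution inequality gives $\sum_{t,t'}e_{tt'}^2\le4\kappa^6v^3n$. Also $\sum_{t,t',s}|c_s|^2\le\kappa^4v^2n$. Together with (2.14), these bounds prove (2.11).

*Proof of (2.13).* We have $\sum_{t,s}\zeta_{ts}^\circ=iuU_n+\sum_s(\sum_t\eta_{ts})^\circ$. By (2.3) the last sum has $L^1$ norm at most $2\kappa^2\beta_n$. Combine this with (2.10) and (2.11). $\square$

Substituting (2.13) in (2.8) and using B, we obtain

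$$R_n(x)=-f_n'(x)U_n+\tilde R_n(x),\qquad\mathrm E\sup_x\{|\tilde R_n(x)|+|\tilde R_n'(x)|\}\le M\rho_n.\tag{2.16}$$

Here $f_n'$ and $f_n''$ are uniformly bounded, and $f_n'\to f'$ pointwise.

Under (a), Lemma 2.3 gives $U_n=o_P(b_n)$ and $\rho_n=o(b_n)$. Hence $R_n(x)=o_P(b_n)$, and (b) follows from (2.5) and Lemma 2.4. Clearly (b) implies (c). The remaining implication is proved in the next section.

If in addition $\int y^2|K(y)|\,dy<\infty$, $\int yK(y)\,dy=0$ and $nr_n^5\to0$, then $f_n-f=O(r_n^2)$ is negligible. In that case Theorem 2.1 also holds with the centring $f$ in place of $f_n$.

## 3. Necessity of the conditions

We must exclude cancellation between the two terms of (2.5), and also among the terms in the expansion of $R_n$. Only convergence in law is given, so variances cannot be compared directly. Conditions A and B are in force throughout this section.

**LEMMA 3.1.** *Assume* (c). *Suppose that, along a subsequence, $c_n\ge\rho_n$ and $b_n/c_n$ is bounded. Then along that subsequence $U_n=O_P(c_n)$, and $R_n(x)=o_P(c_n)$ for every real $x$.*

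PROOF. Let $\mathcal D$ be the dense set in (c). By (2.5) and Lemma 2.4, $R_n(x)=O_P(b_n)$ for $x\in\mathcal D$. Choose $x_0\in\mathcal D$ with $f'(x_0)\ne0$. Then (2.16) at $x_0$ gives $U_n=O_P(c_n)$. Using (2.16) once more,

$$\sup_x\{|R_n(x)|+|R_n'(x)|\}=O_P(c_n).\tag{3.1}$$

By passing to further subsequences we may assume that $b_n/c_n$ converges. If the limit is zero, the assertion holds on $\mathcal D$, and (3.1) extends it to all $x$.

Suppose that the limit is positive. Fix $x$ and $\theta$, and choose distinct $x_1,\dots,x_J\in\mathcal D$ within $\delta$ of $x$. Put

$$A_n=\frac1J\sum_je^{i\theta G_n(x_j)},\qquad \mu=\frac1J\sum_je^{-\theta^2\sigma^2(x_j)/2}.$$

As $f$ is bounded, $\mu\ge\mu_0>0$, where $\mu_0$ does not depend on $J$ or $\delta$. Lemma 2.4 gives $\limsup\mathrm E|A_n-\mu|^2\le1/J$. By (c), $J^{-1}\sum_j\mathrm Ee^{i\theta T_n(x_j)}\to\mu$. In this last average use (2.5), and replace each $R_n(x_j)$ by $R_n(x)$. We find that

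$$\mu_0\limsup_n\big|1-\mathrm Ee^{i\theta R_n(x)/b_n}\big|\le J^{-1/2}+\limsup_n\mathrm E\min\Big(2,\ \frac{|\theta|\delta}{b_n}\sup_y|R_n'(y)|\Big).$$

By (3.1) the right side tends to zero as $J\to\infty$ and $\delta\to0$. Hence $R_n(x)=o_P(b_n)$. $\square$

**LEMMA 3.2.** *If $\beta_n+\sqrt n=o(\rho_n)$ along a subsequence, then $\liminf\mathrm E|Q(\xi,\xi)|/\rho_n>0$ along that subsequence.*

PROOF. Write $\rho=\rho_n$, so that $N(\xi)\sim\rho$. Let $\Gamma_s$ be the covariance matrix of $\xi_s$. By (2.2), $\sum_s\operatorname{tr}\Gamma_s^2\le\sum_s(\mathrm EV_s)^2\le v^2n$. Therefore

$$\mathrm EQ(\xi,\xi)^2=2N(\xi)^2-2\sum_s\operatorname{tr}\Gamma_s^2\sim2\rho^2.$$

Put $\tilde\xi_s=\xi_s1_{\{V_s\le\rho\}}$ and $\tilde Q=Q(\tilde\xi,\tilde\xi)$. The trace bound and Lemma 2.2 give
$$N(\xi-\tilde\xi)\le\sum_s\mathrm E(V_s;V_s>\rho)\le2\beta_n.$$
So $N(\tilde\xi)\le4\rho$, and by (2.9),

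$$\|Q(\xi,\xi)-\tilde Q\|_2=\|Q(\xi-\tilde\xi,\xi+\tilde\xi)\|_2=o(\rho).$$

Hölder's inequality gives $\mathrm E\tilde Q^2\le(\mathrm E|\tilde Q|)^{2/3}(\mathrm E\tilde Q^4)^{1/3}$. It is thus enough to prove that $\mathrm E\tilde Q^4\le M\rho^4$. By Fatou's lemma we may restrict $s$ to a finite set.

Let $y_s=\tilde\xi_s^\circ$ and $\tilde\Gamma=\Gamma(\tilde\xi)$. Then $|y_s|^2\le4\rho$ and $\operatorname{tr}\tilde\Gamma^2\le16\rho^2$. Consequently both $\langle y_s,\tilde\Gamma y_s\rangle$ and $\langle y_s,y_{s'}\rangle^2$ are at most $16\rho^2$. Their expectations, summed over $s$ and over $s\neq s'$ respectively, are at most $\operatorname{tr}\tilde\Gamma^2$. Hence

$$\sum_s\mathrm E\langle y_s,\tilde\Gamma y_s\rangle^2\le M\rho^4,\qquad\sum_{s\ne s'}\mathrm E\langle y_s,y_{s'}\rangle^4\le M\rho^4.\tag{3.2}$$

We use the usual decoupling by a random partition ([14], Section 6.1). The variable $\tilde Q$ is four times the average, over all subsets $I$ of the indices, of $\langle Y,Y'\rangle$, where $Y=\sum_{s\in I}y_s$ and $Y'=\sum_{s\notin I}y_s$. By convexity it suffices to bound $\mathrm E\langle Y,Y'\rangle^4$ for each $I$.

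For independent centred vectors $z_s$, expansion of the fourth power gives
$$\mathrm E\Big|\sum z_s\Big|^4\le3\Big(\sum\mathrm E|z_s|^2\Big)^2+\sum\mathrm E|z_s|^4.$$
Three applications of this inequality, two of them conditional, yield

$$\mathrm E\langle Y,Y'\rangle^4\le3\,\mathrm E|\tilde\Gamma^{1/2}Y'|^4+\sum_{s\in I}\mathrm E\langle y_s,Y'\rangle^4,$$

$$\mathrm E|\tilde\Gamma^{1/2}Y'|^4\le3(\operatorname{tr}\tilde\Gamma^2)^2+\sum_s\mathrm E\langle y_s,\tilde\Gamma y_s\rangle^2,$$

$$\sum_{s\in I}\mathrm E\langle y_s,Y'\rangle^4\le3\sum_s\mathrm E\langle y_s,\tilde\Gamma y_s\rangle^2+\sum_{s\ne s'}\mathrm E\langle y_s,y_{s'}\rangle^4.$$

By (3.2), each of these is at most $M\rho^4$. $\square$

**LEMMA 3.3.** *Statement* (c) *implies that $\rho_n=o(b_n)$.*

PROOF. Otherwise $b_n/\rho_n$ is bounded along a subsequence, to which we restrict $n$. Then $\sqrt n=o(\rho_n)$.

*Step 1: integration against $f$.* Apply Lemma 3.1 with $c_n=\rho_n$. For each fixed $A$, dominated convergence gives $\mathrm E\int f\min(A,|R_n|/\rho_n)\to0$. In view of (3.1), it follows that $\int fR_n=o_P(\rho_n)$. By (2.8),
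$$2\pi\int fR_n=\int\hat K(r_nu)\overline{\varphi(u)}\chi(u)S_n(u)\,du.$$
Now $\hat K(r_nu)\to1$ boundedly, and $U_n=O_P(\rho_n)$. By (2.13) and B we may replace $\hat K(r_nu)$ by one, at a cost $o_P(\rho_n)$. Thus the real, centred variable

$$F_n=\int\overline{\varphi(u)}\chi(u)S_n(u)\,du$$

is $o_P(\rho_n)$.

Define

$$\Delta(y)=\int|\varphi(u)|^2(1-\cos uy)\,du,\qquad W_s=\sum_t\Delta(g_{t-s}Z_s),\qquad c_0=\tfrac12\int u^2|\varphi(u)|^2du>0.$$

The function $\Delta$ is continuous, and positive away from zero. It is asymptotic to $c_0y^2$ at zero and tends to $\int|\varphi|^2$ at infinity. Hence

$$M^{-1}V_s\le W_s\le MV_s.\tag{3.3}$$

Integrate (2.10)–(2.12), and note that $\overline\varphi\chi\psi=|\varphi|^2$ is even. We get

$$\Big\|F_n^{(1)}+\sum_sW_s^\circ\Big\|_2\le M\sqrt n,\qquad\|F_n^{(\ge2)}\|_2\le M\rho_n,\tag{3.4}$$

$$\|F_n^{(2)}+c_0Q(\xi,\xi)\|_2\le M\{\rho_n(\beta_n+\sqrt n)\}^{1/2}.\tag{3.5}$$

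*Step 2: convergence in mean.* Since $W_s\ge0$,

$$-\sum_sW_s^\circ\le-\sum_s(W_s1_{\{V_s\le\rho_n\}})^\circ+\sum_s\mathrm E(W_s;V_s>\rho_n).$$

By (3.3) and Lemma 2.2, the right side has $L^2$ norm at most $M\rho_n$. Together with (3.4), this shows that the positive part $F_n^+/\rho_n$ is bounded in $L^2$. It tends to zero in probability, and therefore in mean. As $\mathrm EF_n=0$,

$$\mathrm E|F_n|=2\,\mathrm EF_n^+=o(\rho_n).$$

*Step 3: separation of the components.* For $0<\theta<1$ the noise operator $F\mapsto\sum_d\theta^dF^{(d)}$ does not increase the $L^1$ norm. Indeed, it keeps each innovation independently with probability $\theta$, replaces the others by independent copies, and averages $F$ over this operation ([9], Chapter 8). Hence, by (3.4),

$$\theta\,\mathrm E|F_n^{(1)}|\le\mathrm E|F_n|+M\theta^2\rho_n.$$

Divide by $\theta\rho_n$, and let $n\to\infty$ and then $\theta\to0$. This gives $\mathrm E|F_n^{(1)}|=o(\rho_n)$, and so also $\mathrm E|F_n^{(\ge2)}|=o(\rho_n)$. In the same way,
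$$\theta^2\,\mathrm E|F_n^{(2)}|\le\mathrm E|F_n^{(\ge2)}|+M\theta^3\rho_n,$$
which gives $\mathrm E|F_n^{(2)}|=o(\rho_n)$.

By (2.2) and (3.3), $\sum(\mathrm EW_s)^2\le Mn$. So (2.3), (3.3) and (3.4) imply

$$\beta_n\le M\Big(\mathrm E\Big|\sum_sW_s^\circ\Big|+\sqrt n\Big)=o(\rho_n).$$

Then (3.5) yields $\mathrm E|Q(\xi,\xi)|=o(\rho_n)$, contrary to Lemma 3.2. $\square$

We can now finish the proof of Theorem 2.1. Assume (c). Lemmas 3.3 and 2.3 give D and E. Lemma 3.1 then applies with $c_n=b_n$ for large $n$, and shows that $R_n(x)=o_P(b_n)$ for all $x$. At a point where $f'(x)\ne0$, relation (2.16) gives $U_n=o_P(b_n)$, which is C. Thus (c) implies (a), and the theorem is proved.

## 4. Choice of the bandwidth and special cases

We return to the original coefficients. Put $\Lambda_j(z)=\sum_k|\tau(g_kz)|^j$ for $j=1,2$. For fixed $z$, the numbers $\sum_t|\tau(g_{t-s}z)|^j$ are at most $\Lambda_j(z)$, and their sum over $s$ is $n\Lambda_j(z)$. Hence, if $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(y)/y$ is nondecreasing, then

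$$\sum_s\mathrm E\,\Phi\Big(\sum_t|\xi_{ts}|^j\Big)\le n\,\mathrm E\,\Phi(\Lambda_j(Z_1)).\tag{4.1}$$

The next result determines, under A and B, exactly when the conclusion of Theorem 2.1 of [1] is true.

**THEOREM 4.1.** *Assume A and B. Relation (2.1) holds for all $x$ and all admissible bandwidths if and only if*

$$U_n=O_P(\sqrt n),\qquad\mathrm E\Lambda_2(Z_1)^2<\infty,\qquad\sum_k\gamma(k)^2<\infty.$$

PROOF. A sequence $Y_n$ is $o_P(b_n)$ for all admissible bandwidths if and only if it is $O_P(\sqrt n)$. One direction is clear. For the other, suppose that $Y_n/\sqrt n$ is not tight. Choose increasing $n_j\ge j^4$ with $P(|Y_{n_j}|>j\sqrt{n_j})$ bounded away from zero, and take $r_n=j^{-2}$ for $n_j\le n<n_{j+1}$.

By Theorem 2.1 and Lemma 2.3, the property in question therefore means that $U_n=O_P(\sqrt n)$, $\beta_n=O(\sqrt n)$ and $N(\xi)=O(\sqrt n)$. The last of these is equivalent to $\sum\gamma(k)^2<\infty$.

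By (4.1), $\beta_n^2\le n\,\mathrm E\Lambda_2(Z_1)^2$. Conversely, if $\beta_n\le c\sqrt n$, then Lemma 2.2 gives $\sum_s\mathrm E\min(c\sqrt nV_s,V_s^2)\le2c^2n$. For $1\le s\le n/2$ we have $V_s\ge\sum_{k\le n/2}\tau(g_kZ_s)^2$. Monotone convergence now shows that $\mathrm E\Lambda_2(Z_1)^2<\infty$. $\square$

**THEOREM 4.2.** *Assume A and B, and let $\{r_n\}$ be admissible. If $n\,\mathrm E\Psi(\Lambda_1(Z_1)/b_n)\to0$, then (2.1) holds for all $x$. This is so for all admissible bandwidths if $\mathrm E\Lambda_1(Z_1)^2<\infty$, and in particular if*

$$\mathrm E|Z_1|^\varepsilon<\infty\quad\text{and}\quad\sum_k|g_k|^{\varepsilon/2}<\infty\quad\text{for some }\varepsilon\in(0,2].\tag{4.2}$$

PROOF. Let $Y_s=\sum_t|\xi_{ts}|$. By (4.1) and Lemma 2.2, $\mathrm E(\sum Y_s^2)^{1/2}=o(b_n)$. Up to constants, this quantity bounds $\mathrm E|U_n|$ by (2.3), bounds $\beta_n$ because $V_s\le Y_s$, and bounds $N(\xi)$ by Lemma 2.3(i). So C, D and E hold. The other assertions follow from $n\Psi(y/b_n)\le r_ny^2$ and $|\tau(y)|\le|y|^{\varepsilon/2}$. $\square$

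The summability condition in (4.2) is familiar from the theory of a fixed bounded function of $X_t$; see [6] and [10]. Condition (4.2) is implied by the moment and coefficient assumptions of [1], and for $\varepsilon=2$ it is the short memory assumption of [15].

The smoothness assumptions of those two papers are covered as well, since each forces power decay of $\varphi_0$.

- In [1], $\int|u\varphi_0(u)|\,du<\infty$, and the moment condition makes $\varphi_0$ Hölder continuous of some order $\delta$. Integration over an interval of length proportional to $|\varphi_0(u)|^{1/\delta}$ next to $u$ gives $|u|\,|\varphi_0(u)|^{1+1/\delta}\le M$.
- In [15], the innovation density $p$ is Lipschitz and has finite variance. Then $2|\varphi_0(u)|\le\int|p(y+\pi/u)-p(y)|\,dy$, and splitting the integral at $|y|=|u|^{1/2}$ gives the decay.

So B holds in both settings if infinitely many $g_k$ are nonzero. For a finite moving average, $R_n=0$ when $m$ is large, and Lemma 2.4 alone gives (2.1).

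For the usual models the three conditions reduce to one.

**THEOREM 4.3.** *Assume A and B, and suppose that one of the following holds.*

(i) *The function $\sum g_kz^k$ is rational, is not a polynomial, and has no pole in the closed unit disc. In this case put $\ell(z)=\log_+|z|$.*

(ii) *We have $|g_k|\asymp k^{-a}$ as $k\to\infty$, with $a>1$ and arbitrary signs. In this case put $\ell(z)=|z|^{1/a}$.*

*Then, for admissible $\{r_n\}$, relation (2.1) holds for all $x$ if and only if*

$$n\,\mathrm E\,\Psi(\ell(Z_1)/b_n)\to0.\tag{4.3}$$

*It holds for all $x$ and all admissible bandwidths if and only if $\mathrm E\,\ell(Z_1)^2<\infty$.*

PROOF. In both cases $\Lambda_1(z)\le M(1+\ell(z))$. As $n/b_n^2\to0$, Theorem 4.2 shows that (4.3) is sufficient.

For necessity, let $c$ denote positive constants. There are integers $p$ and $k_0$ such that any $p$ consecutive integers in $[k_0,c\ell(z)]$ include a $k$ with $|g_kz|\ge c$. In case (ii) this is clear, with $p=1$. In case (i) the $g_k$ eventually satisfy a linear recurrence of some order $p$ with nonzero last coefficient, and they are not eventually zero. Running the recurrence backwards gives $\max_{0\le j<p}|g_{k+j}|\ge c\lambda^k$ for large $k$, with some $\lambda\in(0,1)$. This proves the claim.

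Two integer intervals with $l$ and $n$ points overlap in at least $\min(l,n)/2$ points for at least $\max(l,n)$ relative shifts. Hence, once $\ell(z)$ and $n$ exceed a constant,
$$\sum_t\tau(g_{t-s}z)^2\ge c\min(\ell(z),n)$$
for at least $c\max(\ell(z),n)$ values of $s$. Since $b_n\le n$ for large $n$, it follows that

$$\sum_s\Psi\Big(b_n^{-1}\sum_t\tau(g_{t-s}z)^2\Big)\ge c\,n\,\Psi(\ell(z)/b_n).$$

Bounded values of $\ell(Z_1)$ contribute $O(r_n)$ to (4.3). Thus D implies (4.3), and Theorem 2.1 gives necessity.

If $\mathrm E\ell(Z_1)^2<\infty$, then (4.3) always holds. Otherwise $J_n=\mathrm E\{\ell(Z_1)^2;\ell(Z_1)\le\sqrt n\}\to\infty$. The bandwidth $r_n=\max\{n^{-1/2},(1+J_n)^{-1}\}$ is then admissible. It violates (4.3), whose left side is at least $r_nJ_n$. $\square$

In case (ii), with a moment of order $\varepsilon\le1$, the theorem of [1] requires $a>4/\varepsilon$. Theorem 4.3 shows that $a\ge2/\varepsilon$ suffices, and that no smaller exponent serves for all innovation laws with that moment. If $P(|Z_1|>z)\asymp z^{-\alpha}$, direct integration turns (4.3) into

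$$r_nn^{2/(\alpha a)-1}\to0\quad(1<\alpha a<2),\qquad\qquad r_n\log n\to0\quad(\alpha a=2),\tag{4.4}$$

and there is no restriction when $\alpha a>2$.

We close with three examples, which show that none of C, D and E follows from the other two. In each, $|g_k|=(k+1)^{-a}$ with $1/2<a<1$, and $Z_1$ has mean zero and variance one. Three facts are used.

- Condition D is still equivalent to (4.3) with $\ell(z)=|z|^{1/a}$. This follows from $\Lambda_2\le M(1+\ell)$, inequality (4.1) and the lower bound in the last proof.
- We have $|\gamma(k)|\le\sum_j|g_jg_{j+k}|=O(|k|^{1-2a})$. So E holds whenever $a>3/4$.
- If the signs alternate, then $|\sum_t\xi_{ts}|\le|\tau(g_{\max(0,1-s)}Z_s)|$. So $\operatorname{Var}U_n\le n+v$, and C holds.

*Only D can fail.* Take alternating signs and $3/4<a<1$. For Gaussian innovations, (2.1) holds for all $x$ and all admissible bandwidths. For standardized Student innovations with $\alpha\in(2,2/a)$ degrees of freedom, it holds for all $x$ exactly under the first condition in (4.4). With $a=0.8$ and $\alpha=2.05$, that condition fails for $r_n=n^{-1/5}$. The two processes have the same coefficients and autocovariances, so no criterion in terms of these and the bandwidth alone is possible.

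*Only C can fail.* Take Gaussian innovations, positive signs and $3/4<a<1$. Since $\|\tau(g_kZ_1)-g_kZ_1\|_2\le Mg_k^2$, we have $U_n=\sum_tX_t+O_P(\sqrt n)$. So C is equivalent to $r_nn^{2-2a}\to0$. If $K$ is symmetric then $f_n'(0)=0$, and (2.16) shows that (2.1) holds at $x=0$ even when C fails. Thus an arbitrary single point cannot replace the dense set in Theorem 2.1.

*Only E can fail.* Take Gaussian innovations, alternating signs and $1/2<a<3/4$. The same approximation gives $\gamma(k)=\sum_jg_jg_{j+k}+O(|k|^{-a})$, so that $|\gamma(k)|\asymp|k|^{1-2a}$. Hence E is equivalent to $r_nn^{3-4a}\to0$. This is the second order effect known for functions of Gaussian sequences from Taqqu [13].
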